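\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\ts}{\theta^*}
\newcommand{\est}{\widehat{\theta}}
\newcommand{\Hi}{(H^*)^{-1}}
\newcommand{\ve}{\varepsilon}
\newcommand{\lat}{\mathcal{L}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ROOT}{\textsf{ROOT-SGD}}

\title{Extrapolated \ROOT: The Optimal Rate of Approach to the Cram\'er--Rao Bound in Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how fast the mean-squared error can approach the Cram\'er--Rao benchmark in smooth, strongly convex stochastic optimization. Under a Lipschitz condition on the Hessian, the best known higher-order term has order $n^{-3/2}$, and this rate has been described as sharp. We prove that the minimax higher-order term has order
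\[
n^{-3/2}\sqrt{d/(d+\log n)},
\]
uniformly in the dimension $d$. Thus $n^{-3/2}$ is unavoidable exactly when $d\gtrsim\log n$. In lower dimension, empirical risk minimization and all algorithms that take one gradient per sample are suboptimal in this term by an unbounded factor. The optimal rate is attained in one pass with $O(d)$ memory, by a randomly weighted second difference of three coupled runs of \ROOT. The lower bound holds for all estimators and comes from a lattice construction. For scalar problems with additive Gaussian noise we also find the exact constant, $\pi\sqrt2$.
\end{abstract}

\section{Introduction}

Suppose that we observe $n$ independent samples $\xi_i\sim\mathbb{P}$ and wish to solve
\begin{equation}
\min_{\theta\in\R^d}F(\theta),\qquad F(\theta):=\E[f(\theta;\xi)],
\end{equation}
where $F$ is smooth and strongly convex and $\E\nabla f(\theta;\xi)=\nabla F(\theta)$. Write $\ts$ for the minimizer, and set
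\[
H^*:=\nabla^2F(\ts),\qquad \Sigma^*:=\mathrm{Cov}\big(\nabla f(\ts;\xi)\big),\qquad \Lambda^*:=\Hi\Sigma^*\Hi .
\]
The Cram\'er--Rao benchmark $\Tr(\Lambda^*)/n$ is the local asymptotic minimax risk for estimating $\ts$ \cite{DR21}. Sharp nonasymptotic theory looks for estimators that satisfy
\begin{equation}\label{eq:form}
\E\|\est-\ts\|^2\le\frac{\Tr(\Lambda^*)}{n}+\mathcal{H}_n
\end{equation}
on a whole class of problems. The higher-order term $\mathcal{H}_n$ tells us how many samples are needed before the asymptotic theory is accurate. Two bodies of work bear on its size.

\begin{enumerate}[label=(\arabic*)]
\item For Lipschitz Hessians, successive analyses have reduced $\mathcal{H}_n$. For Polyak--Ruppert--Juditsky (PRJ) averaging \cite{PJ92}, it was bounded by $n^{-7/6}$ \cite{MB11} and then by $n^{-5/4}$ \cite{GP23}. Li, Mou, Wainwright and Jordan \cite{LMWJ} reached $n^{-3/2}$, up to a logarithm, with their algorithm \ROOT. The aim of this line of work has been to match the empirical risk minimizer (ERM) \cite{FGKS15}.
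\item Classical second-order statistics \cite{Efr75,Lev80,Bic81} finds optimal corrections of order $n^{-2}$. It assumes much more smoothness, and does not apply when the Hessian is only Lipschitz.
\end{enumerate}

\paragraph{The question.}
What is the smallest $\mathcal{H}_n$ for which \eqref{eq:form} is possible, and does the ERM attain it? The paper \cite{LMWJ} calls the rate $n^{-3/2}$ sharp and unavoidable. To our knowledge, no lower bound of this order over all estimators has been proved, there or since.

We answer the question under the assumptions of \cite{LMWJ}. The optimal term is
\begin{equation}\label{eq:headline}
\mathcal{H}_n\asymp\frac{1}{n^{3/2}}\sqrt{\frac{d}{d+\log n}},
\end{equation}
with constants that do not depend on $d$. In more detail:

\begin{enumerate}[label=(\arabic*)]
\item A one-pass algorithm with $O(d)$ memory and at most six gradients per sample attains \eqref{eq:headline}. Its entire second-moment matrix matches $\Lambda^*/n$ to this accuracy (Theorem~\ref{thm:upper}).
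\item No estimator does better, whatever its memory and running time (Theorem~\ref{thm:lower}). In particular, the exponent $3/2$ in the dimension-free bounds of \cite{LMWJ} is optimal, for both the mean-squared error and the objective gap.
\item In every dimension, the ERM has a worst-case higher-order term of order at least $n^{-3/2}$. The same holds for every algorithm that queries one gradient per sample (Theorem~\ref{thm:one}). So when $d=o(\log n)$, a one-pass method has a strictly better rate than the ERM.
\item For $d=1$ and additive Gaussian noise, we find the limit of the minimax higher-order term after normalization by $n^{3/2}\sqrt{\log n}$ (Theorem~\ref{thm:const}).
\end{enumerate}

The first three results cover all H\"older exponents of the Hessian, and they have a common explanation. The risk of the ERM depends on the curvature of $F$ averaged over a ball of radius $n^{-1/2}$, whereas the benchmark uses the curvature at one point. Extrapolation can shrink this ball by the factor $\sqrt{d/(d+\log n)}$. Below that radius, a lattice of possible minimizers is statistically indistinguishable from a continuum.

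We construct the algorithm in \S\ref{sec:alg}, state the theorems in \S\ref{sec:main}, and list what remains open in \S\ref{sec:future}. Related work and all proofs are in the appendices.

\paragraph{Notations.}
We write $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_\op$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. For a random vector, $\|Y\|_{L^p}:=(\E\|Y\|^p)^{1/p}$. The density of $\mathcal N(0,sI_d)$ is $\varphi_s$. The gradient noise is $\ve(\theta;\xi):=\nabla f(\theta;\xi)-\nabla F(\theta)$, and $\ve_t:=\ve(\cdot\,;\xi_t)$.

The parameters $(\mu,L,\gamma,L_\gamma,\sigma,\ell,D)$ are introduced in \S\ref{sec:upper}. Constants $c,C>0$ depend on $\gamma$ at most. The threshold $n_0$ and the constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on all these parameters. \emph{They never depend on $d$ or on the instance.}

\section{Constructing the extrapolated algorithm}\label{sec:alg}

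We first explain the extrapolation in a scalar model, and then show how to carry it out on a stream.

\subsection{Motivation and extrapolation weights}

The following calculation is only motivation. Let $d=1$, let $F''$ be Lipschitz, and let the noise be additive and Gaussian. Put $h:=(F')^{-1}$. The ERM is $h(X)$, where $X\sim\mathcal N(0,\epsilon^2)$ and $\epsilon\asymp n^{-1/2}$. Gaussian integration by parts gives
\[
\E\big(h(X)-\ts\big)^2=\epsilon^2h'(0)^2+2\epsilon^2h'(0)\big\{\E h'(X)-h'(0)\big\}+O(\epsilon^4).
\]
The first term is the benchmark. The second is the source of $n^{-3/2}$.

Let $X'$ be an independent copy of $X$, and let $s\in[1,2]$. The average of the two values $h(X\pm\sqrt{s-1}\,X')$ obeys the same formula, with $\E h'(\sqrt s\,X)$ in place of $\E h'(X)$. Now combine several values $s_j$, using weights $c_j$ that sum to one. The expectation becomes $\int h'(\epsilon x)K(x)\,dx$, where $K=\sum_jc_j\varphi_{s_j}$. The remainder becomes $O(A^2\epsilon^4)$, where $A=\sum_j|c_j|$. We can therefore let $A$ be a small power of $n$. With weights that large, a signed mixture of wide Gaussians can be a narrow probability density.

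Here is an explicit choice. Fix an integer $m\ge4$, and put $p:=d+2$ and $k:=pm$. Define the polynomial $Q$ of degree $m-1$ and the numbers $a_0,\dots,a_k$ by
\[
Q(\cos^2\vartheta)=\Big(\frac{\sin m\vartheta}{m\sin\vartheta}\Big)^2,\qquad Q(y)^p=\sum_{j=0}^ka_jy^j .
\]
Then set
\begin{equation}\label{eq:weights}
s_j:=\frac{2k}{k+j}\in[1,2],\qquad c_j:=\frac{a_js_j^{d/2}}{\sum_ia_is_i^{d/2}},\qquad A:=\sum_j|c_j| .
\end{equation}

\begin{lemma}[A narrow mixture of wide Gaussians]\label{lem:kernel}
The denominator in \eqref{eq:weights} is positive, and $K:=\sum_jc_j\varphi_{s_j}$ is a radial probability density on $\R^d$. Moreover,
\[
\int\|x\|^2K(x)\,dx\le\frac{206\,d}{m}\qquad\text{and}\qquad A\le e^{3k}.
\]
\end{lemma}
\noindent The proof is in \S\ref{pf:kernel}. We take
\[
m:=\Big\lfloor\frac{\gamma\log n}{60(d+2)}\Big\rfloor ,
\]
where $\gamma$ is the H\"older exponent of the Hessian. If $m<4$, we use the single node $s_0=1$ with $c_0=1$ instead. In both cases $A\le n^{\gamma/20}$. We write $\tau_j:=\sqrt{s_j-1}\in[0,1]$.

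\subsection{Tilted runs and the final polishing period}

Let $M:=\lceil n^{1/3}\rceil$, $N:=n-4M$ and $T:=N+M$. The first $3M$ samples produce a pilot point $x$ and a vector $U$ that imitates the gradient noise. We relabel the remaining samples as $\xi_1,\dots,\xi_T$.

For $\tau\in[-1,1]$, put $g_t(\theta):=\nabla f(\theta;\xi_t)-\tau U/\sqrt N$ and $w_t:=t\wedge N$. The \emph{run with tilt $\tau$} starts from $\theta_{-1}=\theta_0=x$ and $V_0=0$, and iterates
\begin{equation}\label{eq:run}
V_t=V_{t-1}+w_t\,g_t(\theta_{t-1})-w_{t-1}\,g_t(\theta_{t-2}),\qquad \theta_t=\theta_{t-1}-\eta_tV_t/w_t .
\end{equation}
Its step-sizes are given by
\[
\mu\eta_t=\begin{cases}0,&t<M,\\ 4/(t\wedge M^2),&M\le t<N,\\ 4(\log n)/M,&t\ge N,\end{cases}
\]
and it returns $\theta^\tau:=\theta_{T-1}$.

For $t\le N$, this is the \ROOT{} recursion of \cite{LMWJ}, with $v_t=V_t/t$. For $t>N$, it is the SARAH recursion \cite{NLST17}, which drives the remaining optimization error to zero. We need this schedule because the analysis for a single constant step-size leaves an algorithmic error of order $n^{-3/2}$, which the weights would amplify.

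Algorithm~\ref{alg} samples one node of the mixture, so three runs are enough.

\begin{algorithm}[ht]
\caption{Extrapolated \ROOT}\label{alg}
\begin{algorithmic}[1]
\STATE Draw $J$ independently of the data, with $\mathbb{P}(J=j)=|c_j|/A$.
\STATE Run SGD from $0$ on $M$ samples, with step-sizes $\frac{2}{\mu(t+t_0)}$, where $t_0:=\frac{2L}{\mu}+\frac{4\ell^2}{\mu^2}$. Let $x$ be the projection of the last iterate onto $\{\|\theta\|\le D\}$.
\STATE From the next $2M$ samples $\xi_i'$, form $U:=(2M)^{-1/2}\sum_{i=1}^{2M}(-1)^i\nabla f(x;\xi_i')$.
\STATE On the remaining samples, run \eqref{eq:run} in parallel with tilts $0$, $\tau_J$ and $-\tau_J$.
\STATE \textbf{Output:} $\est:=\theta^0+\frac A2\,\mathrm{sgn}(c_J)\,\big(\theta^{\tau_J}+\theta^{-\tau_J}-2\theta^0\big)$.
\end{algorithmic}
\end{algorithm}

\section{Main results}\label{sec:main}

We give the upper bound in \S\ref{sec:upper}, the lower bounds in \S\ref{sec:lower}, and the exact constant in \S\ref{sec:const}.

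\subsection{Nonasymptotic upper bound}\label{sec:upper}

Fix $\gamma\in(0,1]$, positive numbers $\mu,L_\gamma,\sigma,D$, and numbers $L\ge2\mu$ and $\ell\ge0$. The first two assumptions concern the objective.

\begin{assumption}[Curvature and initialization]\label{as:1}
The function $F$ is $C^2$, with $\mu I\preceq\nabla^2F\preceq LI$ and $\|\ts\|\le D$.
\end{assumption}

\begin{assumption}[One-point H\"older Hessian]\label{as:2}
For all $\theta$, $\ \|\nabla^2F(\theta)-H^*\|_\op\le L_\gamma\|\theta-\ts\|^\gamma$.
\end{assumption}

The third concerns the noise.

\begin{assumption}[Fourth moments]\label{as:3}
We have $\|\ve(\ts;\xi)\|_{L^4}\le\sigma$, and $\|\ve(\theta;\xi)-\ve(\theta';\xi)\|_{L^4}\le\ell\|\theta-\theta'\|$ for all $\theta,\theta'$.
\end{assumption}

For $\gamma=1$ these are the hypotheses of \cite[Corollary 3]{LMWJ}, with two small changes. We make the initial distance explicit, and we allow $\Sigma^*$ to be singular. Let $\mathcal P_d$ be the class of instances $(f,\mathbb{P})$ in dimension $d$ that satisfy the three assumptions. Define the \emph{resolution}
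\[
r_{n,d}:=\frac{\sigma}{\mu\sqrt n}\sqrt{\frac{d}{d+\log n}} .
\]

\begin{theorem}[Upper bound, extrapolated \ROOT]\label{thm:upper}
For all $n\ge n_0$, all $d\ge1$ and every instance in $\mathcal P_d$, the output of Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:upper}
\Big\|\E\big[(\est-\ts)(\est-\ts)^\top\big]-\frac{\Lambda^*}{n}\Big\|_*\le C\,\frac{\sigma^2}{\mu^2n}\Big\{\frac{L_\gamma}{\mu}\,r_{n,d}^{\gamma}+\frac{\ell}{\sigma}\,r_{n,d}\Big\}.
\end{equation}
\end{theorem}
\noindent The proof is in \S\ref{pf:upper}. We add three comments.

\begin{enumerate}[label=(\roman*)]
\item For $\gamma=1$, taking the trace gives \eqref{eq:form} with
\[
\mathcal H_n=C\Big(\frac{L_1\sigma^3}{\mu^4}+\frac{\ell\sigma^2}{\mu^3}\Big)\frac1{n^{3/2}}\sqrt{\frac d{d+\log n}} .
\]
The matrix bound also covers every weighted quadratic loss, with the same output.
\item The two terms in braces are the relative changes of the curvature and of the noise over the distance $r_{n,d}$. One set of weights reduces both. The algorithm forms no $d\times d$ matrix, and it does not use $L_\gamma$ or $\sigma$.
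\item We have not optimized the numerical constants. With our choice of $m$, extrapolation starts only at very large $n$. The theorem identifies a rate and is not a tuning prescription.
\end{enumerate}

\subsection{Matching lower bounds}\label{sec:lower}

An \emph{estimator} is any measurable, possibly randomized, function of the $n$ sample losses $f(\cdot\,;\xi_i)$. For a class $\mathcal P$ of instances, define
\[
\mathcal E_n(\est,\mathcal P):=\sup_{\mathcal P}\Big\{\E\|\est-\ts\|^2-\frac{\Tr(\Lambda^*)}n\Big\},\qquad \mathcal E_n(\mathcal P):=\inf_{\est}\mathcal E_n(\est,\mathcal P).
\]

\begin{theorem}[Lower bound for all estimators]\label{thm:lower}
For all $n\ge n_0$ and $d\ge1$,
\[
\mathcal E_n(\mathcal P_d)\ge c\,\frac{\sigma^2}{\mu^2n}\cdot\frac{L_\gamma}{\mu}\,r_{n,d}^{\gamma}.
\]
For the objective gap,
\[
\inf_{\est}\sup_{\mathcal P_d}\Big\{\E F(\est)-F(\ts)-\frac{\Tr(\Hi\Sigma^*)}{2n}\Big\}\ge c\,\frac{\sigma^2}{\mu n}\cdot\frac{L_\gamma}{\mu}\,r_{n,d}^{\gamma}.
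\]
\end{theorem}
\noindent The proof is in \S\ref{pf:lower}. Theorems~\ref{thm:upper} and~\ref{thm:lower} together give, uniformly in $d$,
\[
\mathcal E_n(\mathcal P_d)\asymp\frac1n\Big(\frac{d}{n(d+\log n)}\Big)^{\gamma/2}.
\]

\begin{enumerate}[label=(\roman*)]
\item The two bounds on the mean-squared error agree in their dependence on all the parameters when $\gamma<1$. They also do so when $\gamma=1$ and $\ell\le L_1\sigma/\mu$.
\item The hard instances have additive Gaussian noise, condition number at most two, and a globally H\"older Hessian. Adding any of these assumptions leaves the rate unchanged.
\end{enumerate}

The standard methods miss this rate in low dimension. A \emph{one-query algorithm} chooses a point $x_t$ from its past observations and its own randomness, and then observes only $\nabla f(x_t;\xi_t)$. Its memory is unrestricted. This class contains PRJ averaging with any step-sizes.

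\begin{theorem}[The ERM and one-query algorithms]\label{thm:one}
Let $\est$ be the ERM or the output of a one-query algorithm. For all $n\ge n_0$ and $d\ge1$,
\[
\mathcal E_n(\est,\mathcal P_d)\ge c\,\frac{\sigma^2}{\mu^2n}\cdot\frac{L_\gamma}{\mu}\Big(\frac{\sigma}{\mu\sqrt n}\Big)^{\gamma}.
\]
\end{theorem}
\noindent The proof is in \S\ref{pf:one}. For fixed $d$ and $\gamma=1$, these methods therefore lose a factor of at least order $\sqrt{\log n}$ in the higher-order term.

\subsection{Asymptotic results: the exact constant}\label{sec:const}

Let $\mathcal G$ be the class of scalar problems $f(\theta;\xi)=F(\theta)+\xi\theta$ with $\xi\sim\mathcal N(0,\sigma^2)$. Here $F$ satisfies Assumption~\ref{as:1}, and $F''$ is $L_1$-Lipschitz on $\R$.

\begin{theorem}[Exact higher-order minimax risk]\label{thm:const}
We have
\[
\lim_{n\to\infty}\ n^{3/2}\sqrt{\log n}\ \ \mathcal E_n(\mathcal G)=\pi\sqrt2\ \frac{L_1\sigma^3}{\mu^4}.
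\]
\end{theorem}
\noindent The proof is in \S\ref{pf:const}. The constant is the product $2\cdot\frac\pi2\cdot\sqrt2$. The first factor comes from expanding the square. The second is the Bohr--Favard constant for band-limited approximation of Lipschitz functions. The third reflects the highest usable frequency, which is $\sqrt{(\log n)/2}$ divided by the standard error.

\section{Future directions}\label{sec:future}

The order of the higher-order term in the mean-squared error is now determined as a function of $n$ and $d$. Several nearby questions are not settled here. For the objective gap, we have no upper bound matching Theorem~\ref{thm:lower} when $d=o(\log n)$. We do not know whether the term involving $\ell$ in \eqref{eq:upper} is needed when $\ell\gg L_1\sigma/\mu$. Six gradients per sample suffice and one does not, but we have not found the least number. Finally, the exact constant is open for $d\ge2$.

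\appendix
\section*{Appendices}
\S\ref{app:related} credits the ideas that we use, and \S\ref{app:compare} compares rates. \S\ref{app:proofs} proves the four theorems, and \S\ref{app:aux} proves the auxiliary lemmas.

\section{Additional related work}\label{app:related}

\paragraph{Recursive gradient estimators.}
The martingale form of the tracking error is from \cite{LMWJ}. So is the telescoping of its correlation with the noise at $\ts$, which appears in the proof of their Lemma~5. They bound the boundary term that results. We keep this term and extrapolate it.

\paragraph{Estimation of functionals.}
Adding noise and extrapolating back is the SIMEX idea of Cook and Stefanski \cite{CS94}. Logarithmic gains from estimating a polynomial or trigonometric approximation without bias are known for nonsmooth functionals \cite{LNS99,CL11,JVHW15}. Inverting the heat equation to remove bias goes back to Kolmogorov, and \cite{ZL19} combines it with a frequency cutoff. Bump constructions and bias reduction for smooth functionals appear in \cite{INK87,KZ21}.

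In those problems the main obstacle is the squared bias. Here the squared bias is negligible. The obstacle is the \emph{derivative} of the bias, which changes the variance.

\paragraph{Approximation theory and lattices.}
Lemma~\ref{lem:kernel} uses a power of the Fej\'er kernel, as in Jackson's theorem. The flatness of a Gaussian-smoothed lattice is the smoothing phenomenon of \cite{MR07}. Theorem~\ref{thm:one} uses the van Trees method \cite{GL95}, and Lemma~\ref{lem:clt} uses Lindeberg's replacement method.

\section{Comparison to related works}\label{app:compare}

Table~\ref{tab} lists the known higher-order terms. A version of \ROOT{} with diminishing step-sizes has an $O(n^{-3/2})$ term without knowing $n$ \cite{Li24}. Richardson--Romberg extrapolation gives an $O(n^{-3/4})$ term in the root mean-squared error, assuming four bounded derivatives \cite{SBD25}. That method extrapolates in the step-size, whereas ours extrapolates in the sampling variance.

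Jiang and Pananjady \cite{JP26} prove finite-sample lower bounds of order $\Tr(\Lambda^*)/n$, up to a constant factor. They also show that multiplicative noise can make the ERM perform poorly. Our bounds concern the next term, and our separation from the ERM holds under additive noise for all large $n$. It is consistent with the results of \cite{DR21,Lam21}, which rule out improving the leading term.

\begin{table}[ht]
\centering
\begin{tabular}{|l|l|l|}
\hline
Method & Higher-order term & Reference\\ \hline
PRJ & $O(n^{-7/6})$ & \cite{MB11}\\
PRJ & $O(n^{-5/4})$ & \cite{GP23}\\
\ROOT & $O(n^{-3/2})$, up to logarithms & \cite{LMWJ,Li24}\\ \hline
ERM; any one-query algorithm & $\Omega(n^{-3/2})$ & Theorem~\ref{thm:one}\\
Algorithm~\ref{alg} & $O\big(n^{-3/2}\sqrt{d/(d+\log n)}\big)$ & Theorem~\ref{thm:upper}\\
Any estimator & $\Omega\big(n^{-3/2}\sqrt{d/(d+\log n)}\big)$ & Theorem~\ref{thm:lower}\\ \hline
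\end{tabular}
\caption{Mean-squared error in excess of $\Tr(\Lambda^*)/n$, for Lipschitz Hessians. The assumptions in the first two rows differ in detail from ours.}\label{tab}
\end{table}

\section{Proofs of the main results}\label{app:proofs}

Throughout, we take $n\ge n_0$ and enlarge $n_0$ when needed.

\subsection{Proof of Theorem~\ref{thm:upper}}\label{pf:upper}

The map $h:=(\nabla F)^{-1}$ is $C^1$ and $\mu^{-1}$-Lipschitz, with $h(0)=\ts$. Put $q(y):=h(y)-\ts-\Hi y$. Its Jacobian is $q'(y)=\nabla^2F(h(y))^{-1}-\Hi$. Assumptions~\ref{as:1} and~\ref{as:2} give
\begin{equation}\label{eq:q}
q(0)=0,\qquad\|q'(y)\|_\op\le\min\big\{\mu^{-1},\ L_\gamma\mu^{-2-\gamma}\|y\|^\gamma\big\}.
\end{equation}
Next, put $\Gamma(y):=\E\big[\{\ve(h(y);\xi)-\ve(\ts;\xi)\}\,\ve(\ts;\xi)^\top\big]$. By Cauchy--Schwarz,
\begin{equation}\label{eq:Gamma}
\Gamma(0)=0,\qquad\|\Gamma(y)-\Gamma(y')\|_*\le(\ell\sigma/\mu)\|y-y'\|.
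\end{equation}
We also need the random vectors
\[
S:=\frac1{\sqrt N}\sum_{t=1}^N\ve_t(\ts),\qquad U^*:=\frac1{\sqrt{2M}}\sum_{i=1}^{2M}(-1)^i\ve(\ts;\xi_i'),
\]
\[
X^\tau:=\frac{\tau U-S}{\sqrt N},\qquad e^\tau:=\nabla F(\theta^\tau)-X^\tau .
\]
For independent centered vectors $Y_i$, expanding the fourth power shows that
\begin{equation}\label{eq:four}
\E\Big\|\sum_iY_i\Big\|^4\le3\Big(\sum_i\|Y_i\|_{L^4}^2\Big)^2 .
\end{equation}
Hence $\E\|S\|^4$ and $\E\|U^*\|^4$ are at most $3\sigma^4$.

The proof uses two lemmas. The first describes a single run.

\begin{lemma}[Residual of a tilted run]\label{lem:run}
We have $\|U\|_{L^4}\lesssim1$ and $\|U-U^*\|_{L^2}\lesssim n^{-1/6}$. Uniformly in $|\tau|\le1$,
\[
\E\|e^\tau\|^2\lesssim n^{-5/3}\log n,\qquad\big\|\sqrt N\,\E[e^\tau S^\top]+\E\Gamma(X^\tau)\big\|_*\lesssim n^{-2/3}.
\]
\end{lemma}

The second lets us replace the noise by a Gaussian vector.

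\begin{lemma}[Gaussian replacement]\label{lem:clt}
Let $Y_i$ be finitely many independent centered vectors in $\R^{d'}$. Assume that $\sum_i\E\|Y_i\|^2\le2$ and $\sum_i\E\|Y_i\|^3\le\beta$, where $0<\beta\le1/d'$. Let $G$ be a centered Gaussian vector with the covariance of $\sum_iY_i$. If a real function $g$ satisfies $|g(z)-g(z')|\le(1+\|z\|^2+\|z'\|^2)\|z-z'\|$, then
\[
\Big|\E g\Big(\sum_iY_i\Big)-\E g(G)\Big|\le C(d'\beta)^{1/3}.
\]
\end{lemma}

These are proved in \S\ref{pf:run} and \S\ref{pf:clt}. Write
\[
\mathcal B(r):=\frac{\sigma^2}{\mu^2n}\Big\{\frac{L_\gamma}\mu r^\gamma+\frac\ell\sigma r\Big\}.
\]
We have $\mathcal B(r_{n,d})\gtrsim n^{-1-\gamma/2}(\log n)^{-\gamma/2}$. So any error that is smaller than $n^{-1-\gamma/2}$ by a fixed power of $n$ can be absorbed into \eqref{eq:upper}. We call such errors \emph{negligible}.

\paragraph{Step 1: the linear part.}
Define
\[
W^\tau:=\theta^\tau-\ts-\Hi X^\tau=\Hi e^\tau+q(X^\tau+e^\tau).
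\]
By \eqref{eq:q}, $\|W^\tau\|\lesssim\|e^\tau\|+\|X^\tau\|^{1+\gamma}$. Since $\|X^\tau\|_{L^4}\lesssim n^{-1/2}$, Lemma~\ref{lem:run} gives
\[
\E\|W^\tau\|^2\lesssim n^{-5/3}\log n+n^{-1-\gamma}.
\]
The identity $X^\tau+X^{-\tau}=2X^0$ removes the linear part from the second difference. Thus
\[
\est-\ts=-\frac{\Hi S}{\sqrt N}+\widehat W,\qquad\widehat W:=W^0+\frac A2\,\mathrm{sgn}(c_J)\big(W^{\tau_J}+W^{-\tau_J}-2W^0\big).
\]
Recall that $J$ is independent of the data and that $1\le A\le n^{\gamma/20}$. Therefore
\[
\E\|\widehat W\|^2\lesssim n^{-1-\gamma/2}\big(n^{-1/15}\log n+n^{-2\gamma/5}\big),
\]
which is negligible. The linear part has covariance $\Lambda^*/N$, and $\|\Lambda^*/N-\Lambda^*/n\|_*\lesssim n^{-5/3}$ is negligible too.

Put $C_\tau:=-N^{-1/2}\E[W^\tau S^\top]$. Average over $J$ and use $\sum_jc_j=1$. Up to negligible errors, the left side of \eqref{eq:upper} is then at most
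\begin{equation}\label{eq:cross}
\frac1\mu\Big\|\sum_jc_j\big(C_{\tau_j}+C_{-\tau_j}\big)\Big\|_* .
\end{equation}

\paragraph{Step 2: the cross term.}
We drop the superscript $\tau$. By \eqref{eq:q} and the inequality $1\wedge t^\gamma\le t^{\gamma/2}$,
\[
\|q(X+e)-q(X)\|\lesssim\|e\|\,\|X\|^\gamma+\|e\|^{1+\gamma/2}.
\]
Apply H\"older's inequality with exponents $(2,4,4)$ to the first term and $(4/3,4)$ to the second. This gives
\[
N^{-1/2}\,\E\big[\|q(X+e)-q(X)\|\,\|S\|\big]\lesssim n^{-1/2}\big(\|e\|_{L^2}\,n^{-\gamma/2}+\|e\|_{L^2}^{1+\gamma/2}\big)\lesssim n^{-1-\gamma/2-1/6}.
\]
For $s,u\in\R^d$, define
\[
\Phi_\tau(s,u):=\frac1N\Hi\Gamma(y)-\frac1{\sqrt N}\,q(y)s^\top,\qquad\text{where }y=\frac{\tau u-s}{\sqrt N}.
\]
The preceding estimate and Lemma~\ref{lem:run} give
\begin{equation}\label{eq:Phi}
\|C_\tau-\E\Phi_\tau(S,U)\|_*\lesssim n^{-1-\gamma/2-1/6}.
\end{equation}
This error remains negligible after multiplication by $A$.

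\paragraph{Step 3: the case $m<4$.}
Here only $\tau=0$ occurs. By \eqref{eq:q} and \eqref{eq:Gamma},
\[
\frac1\mu\|\E\Phi_0(S,U)\|_*\le\frac{\ell\sigma\,\E\|S\|}{\mu^3N^{3/2}}+\frac{L_\gamma\,\E\|S\|^{2+\gamma}}{\mu^{3+\gamma}N^{1+\gamma/2}}\le C\,\mathcal B\Big(\frac\sigma{\mu\sqrt n}\Big).
\]
The condition $m<4$ implies $\gamma\log n\le720d$. Hence $\sigma/(\mu\sqrt n)\le Cr_{n,d}$, and \eqref{eq:upper} follows.

\paragraph{Step 4: the case $m\ge4$.}
Now $d\le\log n$. For $z,z'\in\R^{2d}$, the bounds \eqref{eq:q} and \eqref{eq:Gamma} imply
\[
\|\Phi_\tau(z)-\Phi_\tau(z')\|_*\lesssim n^{-1-\gamma/2}(1+\|z\|^2+\|z'\|^2)\|z-z'\|.
\]
By Cauchy--Schwarz and Lemma~\ref{lem:run}, replacing $U$ by $U^*$ in \eqref{eq:Phi} costs $O(n^{-1-\gamma/2-1/6})$.

Next apply Lemma~\ref{lem:clt} to $(S,U^*)/\sigma$, with $\beta=N^{-1/2}+(2M)^{-1/2}\lesssim n^{-1/6}$. The test functions are multiples of $z\mapsto\Tr(B\,\Phi_\tau(\sigma z))$, where $\|B\|_\op\le1$. This replaces $(S,U^*)$ by two independent $\mathcal N(0,\Sigma^*)$ vectors $(G,G')$. The cost in nuclear norm is $O(n^{-1-\gamma/2-1/18}(\log n)^{1/3})$. Both replacement costs remain negligible after multiplication by $A\le n^{1/20}$.

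Gaussian integration by parts in $G$ gives
\[
\E\Phi_\tau(G,G')=\frac1N\,\E\,\Psi\Big(\sqrt{\tfrac{1+\tau^2}N}\;G\Big),\qquad\Psi(y):=\Hi\Gamma(y)+q'(y)\Sigma^* .
\]
Since $1+\tau_j^2=s_j$, the quantity \eqref{eq:cross} equals, up to negligible errors,
\begin{equation}\label{eq:Kint}
\frac2{\mu N}\Big\|\int\Psi\Big(\frac{(\Sigma^*)^{1/2}z}{\sqrt N}\Big)K(z)\,dz\Big\|_* .
\end{equation}
By \eqref{eq:q} and \eqref{eq:Gamma},
\[
\|\Psi(y)\|_*\le\ell\sigma\mu^{-2}\|y\|+L_\gamma\sigma^2\mu^{-2-\gamma}\|y\|^\gamma .
\]
By Lemma~\ref{lem:kernel}, $K$ is a radial probability density, and so $\int\|(\Sigma^*)^{1/2}z\|^2K(z)\,dz\le206\sigma^2/m$. Jensen's inequality now bounds \eqref{eq:Kint} by $C\,\mathcal B\big(\sigma/(\mu\sqrt{nm})\big)$. Finally $1/m\le Cd/(d+\log n)$, which proves \eqref{eq:upper}.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{pf:lower}

We raise the curvature at the points of a lattice. This lowers the benchmark there. The following lemma shows that knowing that $\ts$ lies on the lattice barely lowers the risk. For a full-rank lattice $\lat\subset\R^d$, write $\lat^*:=\{w:\langle w,a\rangle\in\mathbb Z\text{ for all }a\in\lat\}$ for its dual.

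\begin{lemma}[Gaussian mean on a fine lattice]\label{lem:lattice}
Let $0<\rho\lesssim n^{-1/2}$, $\epsilon^2:=\rho^2/d$ and $v:=\epsilon^2/(1+n^{-3/4})$. Suppose that
\[
\delta:=\sum_{w\in\lat^*\setminus\{0\}}\big(1+2\pi\sqrt v\,\|w\|\big)\,e^{-2\pi^2v\|w\|^2}\le\frac12 .
\]
Then every estimator based on $n$ independent samples from $\mathcal N(a,n\epsilon^2I)$ satisfies
\[
\sup_{a\in\lat,\ \|a\|\le D}\E\|\widehat a-a\|^2\ge(1-8\delta^2)\rho^2-O(n^{-7/4}).
\]
\end{lemma}
\noindent The proof is in \S\ref{pf:lattice}. Here and in \S\ref{pf:one}, we set
\[
\lambda:=3\mu/2,\qquad\sigma_0^2:=\sigma^2/2,\qquad\rho:=\sigma_0/(\lambda\sqrt n).
\]
Additive noise with law $\mathcal N(0,\sigma_0^2I/d)$ has fourth moment at most $3\sigma_0^4\le\sigma^4$, so it satisfies Assumption~\ref{as:3}.

\paragraph{Step 1: the bump.}
For $0<r\le\rho$, put $\kappa:=L_\gamma r^\gamma/42$. This is at most $\mu/2$ for $n\ge n_0$. Define the $C^3$ function
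\begin{equation}\label{eq:bump}
\psi(\theta):=-\tfrac18\kappa r^2\big(1-\|\theta\|^2/r^2\big)_+^4 .
\end{equation}
With $z=\theta/r$ and $u=(1-\|z\|^2)_+$, we have
\[
\nabla\psi=\kappa u^3\theta,\qquad\nabla^2\psi=\kappa(u^3I-6u^2zz^\top).
\]
Each eigenvalue of the Hessian is $\kappa u^3$ or $\kappa(7u^3-6u^2)$, and so lies in $[-\kappa,\kappa]$. Differentiating once more shows that the Hessian is Lipschitz with constant $(6+24+12)\kappa/r$. Since $\min\{2\kappa,42\kappa t/r\}\le L_\gamma t^\gamma$, it is globally $\gamma$-H\"older with constant $L_\gamma$. The same bounds hold for a sum of translates of $\psi$ whose supports have disjoint interiors.

\paragraph{Step 2: the lattice.}
There is a lattice $\lat_0$ such that all nonzero vectors of $\lat_0$ and of $\lat_0^*$ have length at least $\sqrt d/8$. For $d=1$, take $\mathbb Z$. For $d\ge2$ we use Siegel's theorem \cite{Sie45}: for a Haar-random lattice of determinant one, the expected number of nonzero points in a centered ball equals its volume. The dual lattice has the same distribution. The ball of radius $\sqrt d/8$ has volume at most $(2\pi e/64)^{d/2}<1/2$, so a union bound gives $\lat_0$.

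Put $b:=\sqrt{d+\log n}/\epsilon$ and $\lat:=\frac{\sqrt d}{8b}\lat_0$. Then $\lat^*$ is $b$-separated and $\lat$ is $2r$-separated, where
\[
r:=\frac d{128\,b}=\frac\rho{128}\sqrt{\frac d{d+\log n}}\ \ge\ c\,r_{n,d}.
\]
By a volume comparison, at most $(2j+3)^d\le5^{jd}$ dual points have norm in $[jb,(j+1)b)$, for each $j\ge1$. Also $(1+2\sqrt t)e^{-2t}\le2e^{-t}$ for $t\ge0$, and $\pi^2vb^2\ge4(d+\log n)$. Hence
\[
\delta\le2\sum_{j\ge1}\big(5^de^{-4d}n^{-4}\big)^j\le n^{-4}.
\]

\paragraph{Step 3: the instances.}
Let $\Pi(\theta):=\sum_{a'\in\lat}\psi(\theta-a')$. For $a\in\lat$ with $\|a\|\le D$, consider
\begin{equation}\label{eq:inst}
f(\theta;\xi)=\frac\lambda2\|\theta\|^2+\Pi(\theta)-\lambda\langle\xi,\theta\rangle,\qquad\xi\sim\mathcal N(a,n\epsilon^2I).
\end{equation}
The gradient noise has law $\mathcal N(0,\sigma_0^2I/d)$, and $\mu I\preceq\nabla^2F\preceq2\mu I$. Moreover $\ts=a$ and $H^*=(\lambda+\kappa)I$. So these instances belong to $\mathcal P_d$, and their benchmark is $\rho^2(1+\kappa/\lambda)^{-2}$.

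For $0\le t\le1/3$ we have $1-(1+t)^{-2}\ge t$. Lemma~\ref{lem:lattice} therefore gives
\[
\mathcal E_n(\mathcal P_d)\ge\rho^2\kappa/\lambda-O(n^{-7/4}).
\]
The first term is $\gtrsim n^{-3/2}(\log n)^{-1/2}$, so it dominates. This proves the first claim.

For the second claim, note that $\Pi$ attains its minimum at each lattice point. Hence $F(\theta)-F(a)\ge\frac\lambda2\|\theta-a\|^2$. The benchmark for the gap is $\frac\lambda2\rho^2(1+\kappa/\lambda)^{-1}$. By Lemma~\ref{lem:lattice}, the worst-case excess is at least $\frac38\kappa\rho^2-O(n^{-7/4})$.\qed

\subsection{Proof of Theorem~\ref{thm:one}}\label{pf:one}

Take $r:=\rho/4$ in \eqref{eq:bump}, and let $F_0(\theta):=\frac\lambda2\|\theta\|^2+\psi(\theta)$. For $\|a\|\le D$, consider
\[
f(\theta;\xi)=F_0(\theta-a)+\langle\xi,\theta\rangle,\qquad\xi\sim\mathcal N(0,\sigma_0^2I/d).
\]
These instances belong to $\mathcal P_d$. With $\nu:=\kappa/\lambda\le1/3$, their benchmark is $\rho^2(1+\nu)^{-2}$. It is enough to prove an excess of at least $c\nu\rho^2$.

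\paragraph{The ERM.}
Let $\bar\xi$ be the sample mean. The ERM solves $\nabla F_0(\est-a)=-\bar\xi$. Hence $\|\est-a\|\ge\|\bar\xi\|/(\lambda+\kappa)$ always, and $\est-a=-\bar\xi/\lambda$ when $\|\bar\xi\|\ge\lambda r$. The excess is therefore at least
\[
\big(1-(1+\nu)^{-2}\big)\,\E\big[\|\bar\xi/\lambda\|^2;\ \|\bar\xi/\lambda\|\ge r\big]\ge\nu(\rho^2-r^2).
\]

\paragraph{One-query algorithms.}
Let the coordinates of $a$ be independent, with density $w^{-1}\cos^2(\pi t/2w)$ on $[-w,w]$, where $w=D/\sqrt d$. The Fisher information of this prior has trace $\pi^2d^2/D^2$. We condition on the algorithm's own randomness. By projecting onto the ball, we may assume that $\|\est\|\le D$.

Let $\mathsf s$ be the gradient in $a$ of the joint log-density of $a$ and the responses. It equals the score of the prior minus $\frac d{\sigma_0^2}\sum_t\nabla^2F_0(x_t-a)\xi_t$. All these summands are orthogonal in $L^2$. Therefore
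\begin{equation}\label{eq:info}
\mathcal I:=\E\|\mathsf s\|^2=\frac{\pi^2d^2}{D^2}+\frac d{\sigma_0^2}\sum_{t=1}^n\E\|\nabla^2F_0(x_t-a)\|_F^2 .
\end{equation}
In particular $\mathcal I\le4d^2/\rho^2$ for $n\ge n_0$.

Let $z$ be a statistic, and let $\Upsilon$ be a Lipschitz vector field with $\Upsilon(z-a)$ bounded. Integration by parts in $a$ gives
\begin{equation}\label{eq:vt}
\E[(\mathrm{div}\,\Upsilon)(z-a)]=\E\langle\Upsilon(z-a),\mathsf s\rangle\le\|\Upsilon(z-a)\|_{L^2}\sqrt{\mathcal I}.
\end{equation}
First take $z=x_t$, and let $\Upsilon$ be the projection onto the ball of radius $r$. Its divergence is nonnegative, and equals $d$ inside the ball. So
\[
\mathbb{P}(\|x_t-a\|<r)\le r\sqrt{\mathcal I}/d\le1/2 .
\]
Outside this ball $\nabla^2F_0=\lambda I$. Thus \eqref{eq:info} improves to
\[
\frac{\mathcal I}{d^2}\le\frac{\pi^2}{D^2}+\frac{1+(1+\nu)^2}{2\rho^2}.
\]
Now take $z=\est$ and $\Upsilon(u)=u$ in \eqref{eq:vt}. This gives $\E\|\est-a\|^2\ge d^2/\mathcal I$. The average excess under the prior is therefore at least
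\[
\rho^2\Big\{\frac2{1+(1+\nu)^2}-\frac1{(1+\nu)^2}\Big\}-O(n^{-2})\ge\frac{\nu\rho^2}3-O(n^{-2}).
\]
Since $\nu\rho^2\asymp n^{-1-\gamma/2}$, the proof is complete.\qed

\subsection{Proof of Theorem~\ref{thm:const}}\label{pf:const}

Fix $t\in(0,1)$. Constants in this subsection may depend on $t$.

\paragraph{Step 1: lower bound.}
Set
\[
\alpha:=\frac{2\pi\sigma}{\mu\sqrt n}\sqrt{\frac2{(1+t)\log n}},\qquad\kappa:=\frac{L_1\alpha}4,\qquad\lambda:=\mu+\kappa,\qquad\rho=\epsilon:=\frac\sigma{\lambda\sqrt n}.
\]
Take $\lat=\alpha\mathbb Z$. Define $\Pi$ by $\Pi(0)=\Pi'(0)=0$ and $\Pi''(\theta)=\kappa-L_1\,\mathrm{dist}(\theta,\lat)$. The function $\Pi''$ takes values in $[-\kappa,\kappa]$ and has mean zero over a period. Hence $\Pi'$ vanishes on $\lat$. With these choices, the instances \eqref{eq:inst} belong to $\mathcal G$ for large $n$. They have $\ts=a$ and benchmark $\rho^2(1+\kappa/\lambda)^{-2}$.

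In Lemma~\ref{lem:lattice} we have $2\pi^2v/\alpha^2=(1+o(1))\frac{1+t}4\log n$. So $\delta^2=n^{-(1+t)/2+o(1)}=o(\kappa)$. It follows that
\[
\mathcal E_n(\mathcal G)\ge(2+o(1))\frac{\rho^2\kappa}\mu=\frac{\pi\sqrt2+o(1)}{\sqrt{1+t}}\cdot\frac{L_1\sigma^3}{\mu^4n^{3/2}\sqrt{\log n}} .
\]

\paragraph{Step 2: upper bound.}
We use the Bohr--Favard extremal function. It is an odd function $B$ with
\[
|B(x)|\le\frac C{1+x^2},\qquad\int|B|=\frac\pi2,\qquad\int B(x)e^{-i\omega x}\,dx=\frac1{i\omega}\quad\text{for }|\omega|\ge1 .
\]
Explicitly, $2B$ is the error in the best $L^1$ approximation of $\mathrm{sgn}$ by entire functions of exponential type one \cite[\S2]{Vaa85}.

Now put $\epsilon:=\sigma/\sqrt n$, $X:=-\bar\xi\sim\mathcal N(0,\epsilon^2)$ and $h:=(F')^{-1}$. Then $0<h'\le1/\mu$, and $|h''|\le L_1/\mu^3$ almost everywhere. The data determine the function $y\mapsto h(X+y)$, because it is the inverse of the empirical gradient. Define $\Omega$ and $\bar h$ by
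\[
\Omega^2\epsilon^2=\frac{\log n}{2(1+t)^3},\qquad\bar h:=h-B(\Omega\,\cdot)*h'.
\]
The Fourier transform of $B(\Omega\,\cdot)$ is $1/(i\omega)$ for $|\omega|\ge\Omega$. Hence $\bar h$ has spectrum in $[-\Omega,\Omega]$. Using $\int|B|=\pi/2$ for the first bound and $\int B=0$ for the second,
\begin{equation}\label{eq:favard}
\|\bar h'-h'\|_\infty\le\frac{\pi L_1}{2\Omega\mu^3},\qquad\|\bar h-h\|_\infty\lesssim\int|B(\Omega y)|\,(1\wedge|y|)\,dy\lesssim\frac{\log\Omega}{\Omega^2}\lesssim\frac1n .
\end{equation}

Let $\chi$ be a smooth even function that equals one near $[-1,1]$ and is supported in $[-1-t,1+t]$. Let $P$ be the function with Fourier transform $e^{\epsilon^2\omega^2/2}\chi(\omega/\Omega)$. It is even and has integral one, and $P*\varphi_{\epsilon^2}*\bar h=\bar h$. Four integrations by parts in the inversion formula give
\[
|P(y)|\lesssim\frac{A_n\,\Omega}{(1+\Omega|y|)^4},\qquad A_n:=n^{1/(4+4t)}(\log n)^4 .
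\]

Our estimator is $\est:=(P*\bar h)(X)$. It depends on the instance only through $h(X+\cdot)$, so it can be computed from the data. By \eqref{eq:favard} and the evenness of $P$,
\[
\|P*\bar h-h\|_\infty\lesssim\int|P(y)|\,(n^{-1}+y^2)\,dy\lesssim A_n/n .
\]
So $R:=\est-\ts-h'(0)X$ satisfies $\E R^2\lesssim A_n^2/n^2=o(n^{-3/2}/\sqrt{\log n})$. Gaussian integration by parts gives $\E[XR]=\epsilon^2\{\bar h'(0)-h'(0)\}$. Uniformly over $\mathcal G$, the excess is therefore
\[
2h'(0)\,\E[XR]+\E R^2\le\frac{\pi L_1\epsilon^2}{\mu^4\Omega}+\E R^2=\big(\pi\sqrt2\,(1+t)^{3/2}+o(1)\big)\frac{L_1\sigma^3}{\mu^4n^{3/2}\sqrt{\log n}} .
\]
Letting $n\to\infty$ and then $t\to0$ in both steps proves the theorem.\qed

\section{Proofs of auxiliary lemmas}\label{app:aux}

\subsection{Proof of Lemma~\ref{lem:kernel}}\label{pf:kernel}

The function
\[
\widetilde K(x):=Q\big(e^{-\|x\|^2/(4k)}\big)^p\,e^{-\|x\|^2/4}=\sum_ja_j(2\pi s_j)^{d/2}\varphi_{s_j}(x)
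\]
is nonnegative and radial. Its integral $I$ is positive, and $K=\widetilde K/I$. This proves the first assertion.

We have $Q(\cos^2\vartheta)=m^{-2}\sum_{i,j=1}^m\cos(2(i-j)\vartheta)$, and $|\sin j\vartheta|\le j|\sin\vartheta|$. Together with $\sin^2m\vartheta\le1$, these give
\[
1-\frac{m^2(1-y)}3\le Q(y)\le\frac1{m^2(1-y)}\qquad\text{for }0\le y<1 .
\]
Put $r_0^2:=4p/m$, so that $4k=m^2r_0^2$. Let $y=e^{-\|x\|^2/(4k)}$. The inequalities $\frac u{1+u}\le1-e^{-u}\le u$ imply
\[
Q(y)\ge\frac23\quad\text{if }\|x\|\le r_0,\qquad\qquad Q(y)\le\frac{r_0^2}{\|x\|^2}+\frac1{m^2}\quad\text{if }x\ne0 .
\]
Let $\mathsf v$ be the volume of the ball of radius $r_0$. Inscribing a cube shows that $\mathsf v\ge(16/m)^{d/2}$. Since $\frac23e^{-1/m}\ge\frac12$ for $m\ge4$, we get $I\ge2^{-p}\mathsf v$.

Using $p=d+2$, we compute
\[
\int_{\|x\|>4r_0}\|x\|^2\Big(\frac{r_0}{\|x\|}\Big)^{2p}dx=\frac dp\,4^{-p}r_0^2\,\mathsf v,\qquad\int\|x\|^2e^{-\|x\|^2/4}\,dx=2d(4\pi)^{d/2}.
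\]
Split the second moment of $K$ at $\|x\|=4r_0$, and use $(a+b)^p\le2^p(a^p+b^p)$ in the outer region. This gives
\[
\int\|x\|^2K\le16r_0^2+r_0^2+2d\,4^pm^{-2p+d/2}\le\frac{68p}m+\frac{2d}m\le\frac{206d}m .
\]

It remains to bound $A$. The polynomials defined by $P_j(\cos\vartheta)=\sin((j+1)\vartheta)/\sin\vartheta$ satisfy $P_{j+1}(z)=2zP_j(z)-P_{j-1}(z)$. So the absolute values of the coefficients of $P_j$ sum to at most $3^j$. Since $Q(z^2)=P_{m-1}(z)^2/m^2$, we obtain $\sum_j|a_j|\le9^k$. Hence
\[
A\le9^k(4\pi)^{d/2}/I\le9^k\,2^p\,m^{d/2}\le9^k\,2^{k/4}e^{k/2}\le e^{3k}.\qed
\]

\subsection{Proof of Lemma~\ref{lem:run}}\label{pf:run}

\paragraph{The pilot.}
Let $\Delta_t$ be the mean-squared error of the $t$-th SGD iterate. Each step-size $\eta$ is at most $(L+2\ell^2/\mu)^{-1}$. Therefore
\[
\Delta_t\le\{(1-\eta\mu)^2+2\eta^2\ell^2\}\Delta_{t-1}+2\eta^2\sigma^2\le(1-\eta\mu)\Delta_{t-1}+2\eta^2\sigma^2 .
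\]
By induction, $\Delta_t\le\max\{t_0D^2,8\sigma^2/\mu^2\}/(t+t_0)$. After the projection, $\|x-\ts\|_{L^2}\lesssim M^{-1/2}$ and $\|x-\ts\|\le2D$.

The alternating signs cancel $\nabla F(x)$, so $U=(2M)^{-1/2}\sum_i(-1)^i\ve(x;\xi_i')$. Conditioning on $x$ gives $\|U-U^*\|_{L^2}\le\ell\|x-\ts\|_{L^2}\lesssim n^{-1/6}$. By \eqref{eq:four}, also $\E\|U\|^4\le3(\sigma+2\ell D)^4$.

\paragraph{The martingale.}
Let $\mathcal F_t$ be generated by the first $3M$ samples and $\xi_1,\dots,\xi_t$. Put $b:=\tau U/\sqrt N$ and
\[
Z_t:=V_t-w_t\{\nabla F(\theta_{t-1})-b\}.
\]
By \eqref{eq:run}, $Z_0=0$ and $Z_t-Z_{t-1}=w_t\ve_t(\theta_{t-1})-w_{t-1}\ve_t(\theta_{t-2})$. So $(Z_t)$ is a martingale. Define the martingale differences
\[
\zeta_t:=Z_t-Z_{t-1}-\ve_t(\ts)\mathbf 1\{t\le N\}.
\]
Since $w_t(\theta_t-\theta_{t-1})=-\eta_tV_t$, Assumption~\ref{as:3} gives
\begin{equation}\label{eq:zeta}
\|\zeta_{t+1}\|_{L^2}\le\ell\,\|\theta_t-\ts\|_{L^2}\,\mathbf 1\{t<N\}+\ell\eta_t\|V_t\|_{L^2}.
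\end{equation}
Let $H_t$ be the average of $\nabla^2F$ over the segment from $\theta_{t-1}$ to $\theta_t$. It is $\mathcal F_t$-measurable. For $n\ge n_0$ we have $\eta_tL\le1$, and hence $\|I-\eta_tH_t\|_\op\le1-\eta_t\mu$.

\paragraph{The period $t\le N$.}
For $t\le M$ we have $\theta_{t-1}=x$ and $\eta_{t-1}=0$. So $\|\zeta_t\|_{L^2}\lesssim M^{-1/2}$, which is at most $\sigma$ for $n\ge n_0$. Hence $\E\|Z_M\|^2\le4\sigma^2M$. Also $V_M=Z_M+M\{\nabla F(x)-b\}$. Thus $\E\|V_M\|^2\le B_0M$ for some $B_0\ge2\sigma^2$ that depends only on the parameters.

Put $u_t:=t\wedge M^2$. We claim that
\begin{equation}\label{eq:ind}
\E\|V_t\|^2\le B_0u_t\qquad\text{and}\qquad\E\|Z_t\|^2\le4\sigma^2t\qquad\text{for }M\le t\le N .
\end{equation}
Suppose that this holds at some $t<N$. Strong convexity gives $\mu\|\theta_{t-1}-\ts\|\le\|b+(V_t-Z_t)/t\|$, so $\|\theta_{t-1}-\ts\|_{L^2}\lesssim t^{-1/2}$. Also $\|\theta_t-\theta_{t-1}\|_{L^2}\le\eta_t\|V_t\|_{L^2}\lesssim u_t^{-1/2}$. By \eqref{eq:zeta},
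\begin{equation}\label{eq:zeta2}
\E\|\zeta_{t+1}\|^2\lesssim1/u_t ,
\end{equation}
with a constant that does not depend on $t$. Since $u_t\ge M$, the left side is at most $\sigma^2$ for $n\ge n_0$. Thus $\E\|Z_{t+1}-Z_t\|^2\le4\sigma^2$, which proves the second bound at $t+1$.

For the first bound, note that $\nabla F(\theta_t)-b=\{(I-\eta_tH_t)V_t-Z_t\}/t$. Therefore
\[
V_{t+1}=\Big(1+\frac1t\Big)(I-\eta_tH_t)V_t-\frac{Z_t}t+(Z_{t+1}-Z_t).
\]
The matrix multiplying $V_t$ has norm at most $1-3/u_t$, and the last term is conditionally centered. Apply $\|y+y'\|^2\le\|y\|^2/(1-\alpha)+\|y'\|^2/\alpha$ to the first two terms, with $\alpha=3/u_t$. This gives
\[
\E\|V_{t+1}\|^2\le\Big(1-\frac3{u_t}\Big)B_0u_t+\frac{u_t}3\cdot\frac{4\sigma^2}t+4\sigma^2\le B_0u_t\le B_0u_{t+1}.
\]
So \eqref{eq:ind} holds. Summing \eqref{eq:zeta2} and adding the first $M$ terms,
\[
\sum_{t\le N}\E\|\zeta_t\|^2\lesssim\log n+N/M^2\lesssim n^{1/3}.
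\]

\paragraph{The polishing period.}
For $t\ge N$ the step-size is $\eta=4(\log n)/(\mu M)$, and $V_{t+1}=(I-\eta H_t)V_t+\zeta_{t+1}$. By \eqref{eq:zeta}, for $n\ge n_0$,
\[
\E\|V_{t+1}\|^2\le\{(1-\eta\mu)^2+\eta^2\ell^2\}\,\E\|V_t\|^2\le(1-\eta\mu)\,\E\|V_t\|^2 .
\]
Starting from $\E\|V_N\|^2\le B_0M^2$, we obtain
\[
\E\|V_T\|^2\le n^{-4}B_0M^2,\qquad\sum_{t=N+1}^T\E\|\zeta_t\|^2\le\frac{\ell^2\eta}{\mu}B_0M^2\lesssim n^{1/3}\log n .
\]
The definitions give $Ne^\tau=V_T-\sum_{t\le T}\zeta_t$. The bound on $\E\|e^\tau\|^2$ follows.

\paragraph{The correlation.}
For $t\le N$,
\[
\zeta_t=t\{\ve_t(\theta_{t-1})-\ve_t(\ts)\}-(t-1)\{\ve_t(\theta_{t-2})-\ve_t(\ts)\}.
\]
Martingale differences at distinct times are uncorrelated. Writing $y_t:=\nabla F(\theta_t)$, we get
\[
\E\Big[\sum_{t\le T}\zeta_t\;\sqrt NS^\top\Big]=\sum_{t=1}^N\E\big[t\,\Gamma(y_{t-1})-(t-1)\,\Gamma(y_{t-2})\big]=N\,\E\Gamma(y_{N-1}).
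\]
Hence $\sqrt N\,\E[e^\tau S^\top]=-\E\Gamma(y_{N-1})+N^{-1/2}\E[V_TS^\top]$. The last term has nuclear norm $O(n^{-2})$. Finally,
\[
y_{N-1}-X^\tau=\frac1N\Big(V_N-\sum_{t\le N}\zeta_t\Big)
\]
has $L^2$ norm $O(M/N)=O(n^{-2/3})$. The Lipschitz bound \eqref{eq:Gamma} completes the proof.\qed

\subsection{Proof of Lemma~\ref{lem:clt}}\label{pf:clt}

Choose $\delta$ so that $\delta\sqrt{d'}=(d'\beta)^{1/3}\le1$. Let $g_\delta(z):=\E g(z+\delta Z)$, where $Z$ is a standard Gaussian vector. Then
\[
|g_\delta(z)-g(z)|\le C\delta\sqrt{d'}\,(1+\|z\|^2).
\]
Almost everywhere, $\|\nabla g(z)\|\le1+2\|z\|^2$. Put one derivative on $g$ and the others on the Gaussian density. For every unit vector $u$, this gives
\[
|\partial_u^jg_\delta(z)|\le C\delta^{1-j}(1+\|z\|^2),\qquad j=1,2,3 .
\]
It follows that the second-order Taylor expansion of $g_\delta$ at $z$, with increment $y$, has remainder at most $C\delta^{-2}(1+\|z\|^2)\|y\|^3$. For $\|y\|\le1$ this comes from the third derivative. For $\|y\|>1$ it comes from bounding the increment and the two Taylor terms separately.

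Replace the $Y_i$ one at a time by independent centered Gaussian vectors with the same covariances. The Taylor terms cancel in expectation. Each Gaussian has third moment at most $C\,\E\|Y_i\|^3$. At each replacement, the other summands are independent of the one replaced, and their sum has second moment at most two. The total error is therefore at most $C(\delta\sqrt{d'}+\delta^{-2}\beta)\le C(d'\beta)^{1/3}$.\qed

\subsection{Proof of Lemma~\ref{lem:lattice}}\label{pf:lattice}

The sample mean $X\sim\mathcal N(a,\epsilon^2I)$ is sufficient. By Poisson summation,
\[
\Theta_u(y):=\det(\lat)\sum_{a\in\lat}\varphi_u(y-a)=\sum_{w\in\lat^*}e^{-2\pi^2u\|w\|^2}\cos(2\pi\langle w,y\rangle).
\]
The hypothesis implies that $\frac12\le\Theta_u\le\frac32$ for all $u\ge v$, and that $\sqrt v\,\|\nabla\log\Theta_v\|\le2\delta$.

Give $a\in\lat$ prior mass proportional to $\varphi_s(a)$, where $s:=n^{3/4}\epsilon^2$. With $s':=s/(1-\frac1{2d})$,
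\[
\E\exp\Big(\frac{\|a\|^2}{4ds}\Big)=\Big(1-\frac1{2d}\Big)^{-d/2}\,\frac{\Theta_{s'}(0)}{\Theta_s(0)}\le3\sqrt2 .
\]
Since $ds=n^{3/4}\rho^2\lesssim n^{-1/4}$, we obtain
\[
\E\|X\|^2\lesssim n^{-1/4},\qquad\E\big[\|a\|^2;\ \|a\|>D\big]\le D^{-14}\,\E\|a\|^{16}\lesssim n^{-2}.
\]

The posterior mass of $a$ is proportional to $\varphi_v(a-\beta X)$, where $\beta:=1/(1+n^{-3/4})$. So the posterior mean is $\bar a=\beta X+v\nabla\log\Theta_v(\beta X)$. By orthogonality, the Bayes risk is
\begin{align*}
\E\|\bar a-a\|^2&=\E\|X-a\|^2-\E\|X-\bar a\|^2\\
&\ge\rho^2-2n^{-3/2}\,\E\|X\|^2-8v\delta^2\\
&\ge(1-8\delta^2)\rho^2-O(n^{-7/4}).
\end{align*}

Given any estimator, project it onto the ball of radius $D$. This does not increase its risk at points $a$ in the ball. At points outside the ball, its loss is then at most $4\|a\|^2$. Hence the Bayes risk is at most the supremum in the lemma plus $O(n^{-2})$, and the claim follows.\qed

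\end{document}
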